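# The Optimal Resource Augmentation for Active Learning on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In graph label selection, one chooses $k$ vertices of an $n$-vertex similarity graph from whose labels all other labels are to be inferred. Cohen-Addad, Lattanzi and Meierhans match the best such choice using $O(\log n)\cdot k$ labels, provided that the edge weights are polynomially bounded. We determine the best possible factor up to lower-order terms. A deterministic polynomial-time algorithm needs only $(2\ln(n/k)+O(\ln\ln(3n/k)))\cdot k$ labels, for arbitrary weights. Conversely, the factor $(2-\delta)\ln n$ is NP-hard to achieve for every $\delta>0$, even with polynomially bounded weights. The threshold is thus twice that of set cover.

## 1. Introduction

When labels are expensive, a learner has to decide which few data points are worth labeling. Guillory & Bilmes (2009) model the data as a graph $G=(V,E,\boldsymbol w)$ on $n$ vertices whose weights measure similarity. They score a label set $L$ by

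$$\Psi(L)\stackrel{\text{def}}{=}\min_{\emptyset\ne C\subseteq V\setminus L}\frac{\boldsymbol w(C,V\setminus C)}{|C|}.$$

Suppose a binary prediction agrees with the truth on $L$. Then its number of mistakes is at most the sum of the weights cut by the two labelings, divided by $\Psi(L)$. For a budget $k$, the benchmark is therefore $\mathrm{OPT}_k\stackrel{\text{def}}{=}\max_{|L|\le k}\Psi(L)$. An algorithm has *slack* $s$ if it reaches this value with at most $s\cdot k$ labels.

The main theorem of Cohen-Addad et al. (2025) gives slack $O(\log n)$ for polynomially bounded integral weights. In general their bound is $O(\log(nw_{\max}))$, where $w_{\max}$ is the largest weight. The hidden constant thus grows with the degree of the polynomial, and the bound is trivial for exponential weights. On such weights their greedy rule can indeed use $n/3$ labels where three suffice (Appendix A).

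We remove the assumption on the weights and obtain the optimal leading constant.

**Theorem 1.1.** *There is a deterministic polynomial-time algorithm that takes a graph with arbitrary nonnegative rational weights and a budget $1\le k\le n$, and computes a set $L$ with*

- $|L|\le\big(2\ln(n/k)+O(\ln\ln(3n/k))\big)\cdot k$ *and*
- $\Psi(L)\ge \mathrm{OPT}_k$.

In particular, the slack is constant when $k=\Omega(n)$. The factor $2$ cannot be lowered, even for the weights allowed by the earlier theorem.

**Theorem 1.2** (Matching Hardness)**.** *Fix $\delta>0$. Given a graph with integral weights of size $O(n^2)$, a budget $k$ and an integer $\tau$, it is NP-hard to distinguish between*

- $\mathrm{OPT}_k\ge\tau$ *and*
- $\Psi(L)<\tau$ *for all $L$ with $|L|\le(2-\delta)\,k\ln n$.*

Our algorithm is slower than that of Cohen-Addad et al. On integral weights it performs $O(k^2n^3\log^4 n\log^2(nw_{\max}))$ maximum flow computations.

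**Technical overview.** For a threshold $\tau$, the condition $\Psi(L)\ge\tau$ says that all vertices can simultaneously send $\tau$ units of flow to $L$. The earlier greedy algorithms track the amount of unrouted flow, and so they pay for its numerical range. We instead count the vertices on the source side of the minimum cut, which we call the *core*. This count is at most $n$, but it lacks the diminishing returns that a greedy analysis needs.

We therefore compare against a fractional label set $y$, which removes each vertex from a core at some rate. Our main structural result, Lemma 4.4, shows that a set with much unrouted flow cannot be covered cheaply by vertices whose rates are below $1/2$. The reason for $1/2$ is that flow is blocked at edges, and an edge has two endpoints.

To use the lemma, we sort the vertices into levels and run greedy on all levels at once, with a potential of initial value roughly $n$. A step normally shrinks the potential by a factor of about $1-1/(2k)$. Otherwise we find either a better assignment of levels or a valid inequality that $y$ violates. Both events can occur only polynomially often.

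The same two endpoints drive the lower bound. A complete bipartite graph expresses $N^2$ covering constraints with only $2N$ vertices, which lets us double the gap of the set cover reduction.

**Related work.** Cesa-Bianchi et al. (2010) treat unweighted trees. Guillory & Bilmes (2011) already reduce the general problem to submodular cover (Wolsey, 1982), with slack logarithmic in $n$ and the weights. The flow formulation is a case of simultaneous source location. For that problem, Andreev et al. (2009) give a ratio logarithmic in the total demand, as well as logarithmic hardness. All of these upper bounds for general graphs depend on the numbers in the input. John et al. (2026) keep the budget and lose a factor $\tilde O(\log^{1.5}n)$ in $\Psi$, which is an incomparable guarantee.

We borrow several tools. Our relaxation consists of the inequalities of Wolsey (1982). We use them in the round-or-cut manner of Carr et al. (2000), with the multiplicative updates of Littlestone (1988). The reassignment of vertices between levels is adapted from dynamic set cover (Gupta et al., 2017), and is analyzed with a potential in the style of Rosenthal (1973). The hardness proof builds on the set cover reductions of Feige (1998) and Moshkovitz (2015).

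**Roadmap.** Section 2 collects standard facts, and Section 3 reduces label selection to a threshold problem. Section 4 proves the structural lemma, and Section 5 gives the algorithm. Section 6 contains the lower bound. Section 7 adds vertex importances and labeling costs.

## 2. Preliminaries

**Notation.** We write $X-x$ and $X+x$ for deleting and adding an element. Functions on vertices and on ordered pairs extend to sets by summation. For a function $r$ on pairs, let $\partial_r(C)\stackrel{\text{def}}{=}r(C,V\setminus C)$. We set $\Psi(V)=\infty$.

**Networks.** A *network* $(V,u,d)$ has arc capacities $u:V\times V\to\mathbb Z_{\ge0}$ and supplies $d:V\to\mathbb Z$. Define

$$g(C)\stackrel{\text{def}}{=}d(C)-\partial_u(C),\qquad h(X)\stackrel{\text{def}}{=}\max_{C\subseteq X}g(C)\ge 0.$$

A set $L$ is *feasible* if $h(V\setminus L)=0$. Cut functions are submodular, so $g$ is supermodular:

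$$g(A)+g(B)\le g(A\cup B)+g(A\cap B).$$

Applying this to maximizers shows that the monotone function $h$ is supermodular too.

**Cores.** By supermodularity, the maximizers of $g$ among the subsets of $X$ are closed under intersection. Let $\mathrm{core}(X)$ be the smallest one. A set $W$ of this form is a *core*. It satisfies $\mathrm{core}(W)=W$ and $h(W)=g(W)=h(X)$. If $W\ne\emptyset$, then $h(W)\ge1$.

**Observation 2.1.** *If $X\subseteq Y$, then $\mathrm{core}(X)\subseteq\mathrm{core}(Y)$. If $W=\mathrm{core}(X)$, then $\mathrm{core}(X-x)=\mathrm{core}(W-x)$ for all $x$.*

*Proof.* Let $A=\mathrm{core}(X)$ and $B=\mathrm{core}(Y)$. Then $g(A\cap B)\ge g(A)+g(B)-g(A\cup B)\ge g(A)$, so $A\subseteq B$ by minimality. For the second statement, apply the first to the chain $\mathrm{core}(X-x)\subseteq W-x\subseteq X-x$. $\square$

**Flows.** One maximum flow computation yields $h(X)$ and $\mathrm{core}(X)$. Merge $V\setminus X$ into a sink and delete the arcs leaving the sink. Give each $v\in X$ an arc of capacity $d^+(v)$ from a new source and an arc of capacity $d^-(v)$ to the sink. Here $d^+$ and $d^-$ are the positive and negative parts of $d$. The cut consisting of the source and $C\subseteq X$ has capacity $d^+(X)-g(C)$. Hence the core is given by the smallest minimum cut.

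## 3. Label Selection as a Threshold Problem

**Definition 3.1** (Threshold Problem)**.** The input is a network and a budget $k$. To solve the problem with slack $s$, an algorithm has to

- return a feasible set of size at most $s\cdot k$, or
- correctly report that no feasible set of size at most $k$ exists.

**Lemma 3.2.** *For integral weights, $O(\log(nw_{\max}))$ threshold problems on $n$ vertices, each solved with slack $s$, yield a set $L$ with $|L|\le sk$ and $\Psi(L)\ge\mathrm{OPT}_k$.*

*Proof.* If $k=n$, return $V$. Otherwise, for an integer $j$, let $u(a,b)=n^2\boldsymbol w(a,b)$ and $d\equiv j$. A set $L$ is feasible exactly when $\Psi(L)\ge j/n^2$.

The empty set is feasible for $j=0$, and no set of size at most $k$ is feasible for $j=n^2\boldsymbol w(E)+1$. Bisection finds $j$ such that we hold a set $L$ for $j$ and a negative report for $j+1$. Thus $\mathrm{OPT}_k<\Psi(L)+1/n^2$. Distinct finite values of $\Psi$ differ by at least $1/n^2$, so $\mathrm{OPT}_k\le\Psi(L)$. $\square$

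## 4. Fractional Labels: Where the Factor Two Comes From

Fix a network, a vector $y\in\mathbb Q^V_{\ge0}$ and a rational $\epsilon\in(0,1/8]$. Let $\rho\stackrel{\text{def}}{=}1/2-2\epsilon$.

**Definition 4.1** (Drop and Rate)**.** The *drop* of $X\subseteq V$ is

$$D(X)\stackrel{\text{def}}{=}\sum_{x\in V}y_x\big(h(X)-h(X-x)\big).$$

We call $X$ *violated* if $D(X)<(1-\epsilon)h(X)$. The *rate* of a vertex $v$ in a core $W\ni v$ is

$$\kappa_W(v)\stackrel{\text{def}}{=}y\big(\{x: v\notin\mathrm{core}(W-x)\}\big).$$

We first rewrite $g$ in the residual network of a core.

**Claim 4.2.** *For every core $W$ there are $q:V\to\mathbb R$ and $r:V\times V\to\mathbb R_{\ge0}$ such that $q\ge0$ on $W$, $\partial_r(W)=0$, and $g(C)=q(C)-\partial_r(C)$ for all $C\subseteq V$.*

*Proof.* Take a maximum flow in the construction of Section 2 with $X=W$. Let $\varphi(a,b)=-\varphi(b,a)$ be its net flow on the original arcs, which is zero when both ends are outside $W$. Put $r=u-\varphi\ge 0$ and $q(v)=d(v)-\varphi(v,V)$. Antisymmetry gives the formula for $g$.

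The source together with $W$ is a minimum cut, so all arcs leaving it are saturated. Hence $\partial_r(W)=0$, and $\varphi(v,V)\le d^+(v)-d^-(v)=d(v)$ for $v\in W$. $\square$

The claim gives two identities:

$$g(W)-g(C)=q(W\setminus C)+r(C,W\setminus C)\ \ge\ \partial_r(C)\qquad\text{for }C\subseteq W,\tag{1}$$

$$g(Q)-g(P)=q(Q\setminus P)+r(P,Q\setminus P)-r(Q\setminus P,V\setminus Q)\qquad\text{for }P\subseteq Q\subseteq V.\tag{2}$$

Next, we separate the slow vertices of a core from the fast ones by a threshold argument.

**Lemma 4.3.** *For every core $W$, one can compute with $O(n)$ maximum flows a set $A(W)\subseteq W$ such that*

- *$\kappa_W\le 1/2-\epsilon$ on $A(W)$ and $\kappa_W>\rho$ on $W\setminus A(W)$, and*
- *$g(W)-g(A(W))\le D(W)/\epsilon$.*

*Proof.* Write $\kappa=\kappa_W$, $C^x=\mathrm{core}(W-x)$ and $A_\lambda=\{v\in W:\kappa(v)\le\lambda\}$. For $a,b\in W$ we have $\kappa(b)-\kappa(a)\le y(\{x:a\in C^x,\ b\notin C^x\})$. Using (1) twice,

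$$\begin{aligned}\int_0^\infty\big(g(W)-g(A_\lambda)\big)\,d\lambda&=\sum_{v\in W}q(v)\kappa(v)+\sum_{a,b\in W}r(a,b)\big(\kappa(b)-\kappa(a)\big)^+\\&\le\sum_xy_x\big(q(W\setminus C^x)+r(C^x,W\setminus C^x)\big)=D(W).\end{aligned}$$

The integrand is nonnegative. It is therefore at most $D(W)/\epsilon$ for some $\lambda\in[1/2-2\epsilon,1/2-\epsilon]$. This range contains at most $n+1$ distinct sets $A_\lambda$, and we take one that maximizes $g$. $\square$

We now show that unions of slow parts have a small drop.

**Lemma 4.4** (Union Lemma)**.** *Let $W_1,\dots,W_N$ be cores and $U=\bigcup_iA(W_i)$. Then*

$$D(U)\le(1-2\epsilon)\,h(U)+\frac3\epsilon\sum_iD(W_i).$$

*In particular, if $U$ is not violated, then $h(U)\le 3\epsilon^{-2}\sum_iD(W_i)$.*

*Proof.* Let $(q_i,r_i)$ be given by Claim 4.2 for $W_i$, and write $\partial_i=\partial_{r_i}$. Put $\alpha=1/2-\epsilon$, $K=\mathrm{core}(U)$, $A_i=A(W_i)\cap K$ and $C_i^x=\mathrm{core}(W_i-x)$.

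Since $A(W_i)\cup K\subseteq U$, we have $g(A(W_i)\cup K)\le g(K)$. Supermodularity then gives $g(A_i)\ge g(A(W_i))$. By (1) and Lemma 4.3,

$$\partial_i(A_i)\le D(W_i)/\epsilon,\qquad\sum_xy_x\,\partial_i(C_i^x)\le D(W_i).\tag{3}$$

*Two chains.* We compare the following chains, both starting from the empty set:

$$X_i=\bigcup_{j\le i}A_j,\qquad Y_i^x=\bigcup_{j\le i}\big(A_j\cap C_j^x\big).$$

Their increments are $\Delta_i=g(X_i)-g(X_{i-1})$ and $\Delta_i^x=g(Y_i^x)-g(Y_{i-1}^x)$. As $X_N=K$ and $Y_N^x\subseteq U-x$,

$$\sum_i\Delta_i=h(U),\qquad\sum_i\Delta_i^x\le h(U-x).\tag{4}$$

Let $Z_i=X_i\setminus X_{i-1}$, $Z_i^x=Y_i^x\setminus Y_{i-1}^x$ and $S^x=\bigcup_i(Z_i\setminus C_i^x)$. The sets $S^x$ have two properties.

- (a) For every vertex $v$, we have $y(\{x:v\in S^x\})\le\alpha$. Indeed, $v$ lies in at most one $Z_i$, and then $\kappa_{W_i}(v)\le\alpha$.
- (b) If $v\notin S^x$, then for all $i$ we have $v\in X_i$ if and only if $v\in Y_i^x$. Indeed, $Y_i^x\subseteq X_i$, and $v\in Z_j$ implies $v\in A_j\cap C_j^x$.

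*Comparing increments.* By (2),

$$\begin{aligned}\Delta_i&=q_i(Z_i)+r_i(X_{i-1},Z_i)-r_i(Z_i,V\setminus X_i),\\ \Delta_i^x&=q_i(Z_i^x)+r_i(Y_{i-1}^x,Z_i^x)-r_i(Z_i^x,V\setminus Y_i^x).\end{aligned}$$

Let $r_i^x$ be $r_i$ restricted to the pairs with an endpoint in $S^x$. By (b), vertices and pairs that avoid $S^x$ contribute equally to both lines. We subtract the lines and discard the remaining nonpositive terms, using $r_i\ge0$ and $q_i\ge0$ on $Z_i^x\subseteq W_i$. This leaves

$$\Delta_i-\Delta_i^x\le q_i(Z_i\cap S^x)+r_i^x(X_{i-1},Z_i)+r_i^x(Z_i^x,V\setminus Y_i^x).$$

Every pair in the last term leaves $A_i\cap C_i^x$. That term is thus at most $r_i^x(A_i,V\setminus A_i)+\partial_i(C_i^x)$.

*Averaging.* A pair has two endpoints, so (a) gives $\sum_xy_xr_i^x\le2\alpha r_i$ pointwise. Together with (3),

$$\sum_xy_x(\Delta_i-\Delta_i^x)\le\alpha\,q_i(Z_i)+2\alpha\,r_i(X_{i-1},Z_i)+2\alpha\,\partial_i(A_i)+D(W_i).$$

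Since $Z_i\subseteq A_i\subseteq X_i$, we have $q_i(Z_i)\ge0$ and $q_i(Z_i)+r_i(X_{i-1},Z_i)\le\Delta_i+\partial_i(A_i)$. The right-hand side is therefore at most

$$2\alpha\Delta_i+4\alpha\,\partial_i(A_i)+D(W_i)\le(1-2\epsilon)\Delta_i+3D(W_i)/\epsilon.$$

Summing over $i$ and applying (4) finishes the proof. $\square$

## 5. Greedy on Levels Achieves the Optimal Slack

We assume $h(V)\ge1$, since otherwise the empty set is feasible. We first round a fixed vector $y$ with $y(V)=k$, and afterwards explain how to find $y$.

**Groups and levels.** The algorithm maintains a partition of $V$ into *groups*. Initially there is a single group, of cost $h(V)$. Every later group is created from some core $W$, is contained in $A(W)$, and has cost $D(W)$. Once created, a group keeps its cost and can only lose members. Empty groups are discarded.

The *share* $p(v)$ of a vertex is the cost of its group divided by the current size of that group. Its *level* is the number $\theta\in\{2^j:j\in\mathbb Z\}$ with $\theta/2<p(v)\le\theta$. From now on, $\theta$ ranges over the at most $n$ levels that occur. We use three sets for each level.

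- $V_\theta$ contains the vertices of level $\theta$.
- $U_\theta$ contains the vertices of level at most $\theta$.
- $\widehat U_\theta$ is the union of the sets $A(W)$ belonging to the non-initial groups of level at most $\theta$.

**Potential.** For a set $R$ of selected vertices, let

$$B(R)\stackrel{\text{def}}{=}\bigcup_\theta\big(V_\theta\cap\mathrm{core}(U_\theta\setminus R)\big),\qquad\Phi(R)\stackrel{\text{def}}{=}|B(R)|+12\sum_\theta\frac{h(U_\theta\setminus R)}{\theta}.$$

---

**Algorithm 1** Round$(y)$

1. Create the initial group.
2. Compute the shares and levels. If some $\widehat U_\theta$ is violated, return it. Set $R\leftarrow\emptyset$.
3. While $\Phi(R)>k$:
   - (a) For each level $\theta$, let $W=\mathrm{core}(U_\theta\setminus R)$.
     - If $W$ is violated, return $W$.
     - If $|A(W)\cap V_\theta|>12D(W)/\theta$, *regroup*: move the vertices of $A(W)\cap V_\theta$ to a new group of cost $D(W)$, and go to Step 2.
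   - (b) Add to $R$ a vertex $x$ that minimizes $\Phi(R+x)$.
4. Return $L=R\cup B(R)$.

---

**Analysis.** We show that the output is feasible, that the potential starts small and falls quickly, and that regrouping is rare.

**Claim 5.1.** *For every $R$, the set $L=R\cup B(R)$ is feasible.*

*Proof.* Suppose that $K=\mathrm{core}(V\setminus L)$ is nonempty. Let $v\in K$ have the largest level, say $\theta$. Then $K\subseteq U_\theta\setminus R$, so $K=\mathrm{core}(K)\subseteq\mathrm{core}(U_\theta\setminus R)$ by Observation 2.1. Hence $v\in B(R)\subseteq L$, a contradiction. $\square$

**Claim 5.2.** *If Step 2 finds no violated set, then $\Phi(\emptyset)\le73n/\epsilon^2$.*

*Proof.* The groups of level at most $\theta$ have total cost $p(U_\theta)$. If the initial group is among them, then $h(U_\theta)\le h(V)\le p(U_\theta)$. Otherwise $U_\theta\subseteq\widehat U_\theta$, and Lemma 4.4 gives $h(U_\theta)\le3\epsilon^{-2}p(U_\theta)$. Moreover,

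$$\sum_\theta\frac{p(U_\theta)}\theta=\sum_vp(v)\sum_{\theta\ge p(v)}\frac1\theta\le2n.$$

Thus $\Phi(\emptyset)\le n+72n/\epsilon^2$. $\square$

**Claim 5.3.** *Whenever Step 3(b) is reached, $\sum_xy_x\big(\Phi(R)-\Phi(R+x)\big)\ge\rho\,\Phi(R)$.*

*Proof.* Fix $\theta$ and let $W=\mathrm{core}(U_\theta\setminus R)$. By Observation 2.1, adding $x$ to $R$ replaces $W$ by $\mathrm{core}(W-x)$. Level $\theta$ therefore contributes

$$\begin{aligned}\sum_{v\in V_\theta\cap W}\kappa_W(v)+\frac{12D(W)}\theta&\ge\rho\,|V_\theta\cap W|-\frac12|A(W)\cap V_\theta|+\frac{12D(W)}\theta\\&\ge\rho\,|V_\theta\cap W|+\frac{6D(W)}\theta\\&\ge\rho\Big(|V_\theta\cap W|+\frac{12h(W)}\theta\Big).\end{aligned}$$

The first inequality follows from Lemma 4.3. The second holds because we did not regroup. The third holds because $W$ is not violated and $6(1-\epsilon)\ge12\rho$. Now sum over the levels. $\square$

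**Claim 5.4.** *Algorithm 1 regroups at most $n\log_2(2h(V))$ times.*

*Proof.* Consider the product over all groups

$$\Pi=\prod_{\Gamma}\frac{\mathrm{cost}(\Gamma)^{|\Gamma|}}{|\Gamma|!}.$$

Suppose $m$ vertices of level $\theta$ are regrouped, and remove them from their old groups one at a time. Each removal divides $\Pi$ by the cost of the group over its current size, and this ratio exceeds $\theta/2$. The new group multiplies $\Pi$ by

$$D(W)^m/m!\le(eD(W)/m)^m<(e\theta/12)^m.$$

In total, $\Pi$ is multiplied by less than $(e/6)^m<1/2$.

A new group comes from a nonempty core that is not violated, so its cost is at least $1-\epsilon\ge1/2$. Hence $\Pi\ge2^{-n}/n!$ throughout, while initially $\Pi=h(V)^n/n!$. $\square$

**Lemma 5.5.** *If $y(V)=k$, then Algorithm 1 runs in polynomial time. It returns either a violated set or a feasible set of size at most*

$$\Big(2+\frac1\rho\ln\frac{73n}{\epsilon^2k}\Big)\cdot k.$$

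*Proof.* By Claim 5.3, Step 3(b) multiplies $\Phi$ by at most $1-\rho/k$. In particular, it always adds a new vertex. By Claim 5.2, it is executed at most $\lceil(k/\rho)\ln(73n/(\epsilon^2k))\rceil$ times after each visit to Step 2. At the end $|B(R)|\le\Phi(R)\le k$, and the output is feasible by Claim 5.1.

Step 2 and each iteration of Step 3 take $O(n^2)$ maximum flows. Claim 5.4 bounds the number of restarts. $\square$

**Finding the fractional solution.** Every violated set gives an inequality that all feasible sets satisfy. We use these inequalities to update $y$.

**Theorem 5.6.** *The threshold problem can be solved deterministically in polynomial time with slack $2\ln(n/k)+O(\ln\ln(3n/k))$.*

*Proof.* Let $\epsilon=1/(8\lceil\log_2(2n/k)\rceil)$. Start with $\omega\equiv1$ and repeatedly call Algorithm 1 on $y=k\omega/\omega(V)$. If it returns a feasible set, stop. Since $1/\rho\le2+16\epsilon$, Lemma 5.5 gives the claimed slack.

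If it returns a violated set $X$, then $h(X)>0$. Define

$$\mu_x=\frac{h(X)-h(X-x)}{h(X)}\in[0,1]$$

and multiply every $\omega_x$ by $1+\epsilon\mu_x$. As $\sum_xy_x\mu_x<1-\epsilon$, this multiplies $\omega(V)$ by at most $\exp(\epsilon(1-\epsilon)/k)$.

Suppose that $L^*$ is feasible and $|L^*|\le k$. By supermodularity,

$$h(X)=h(X)-h(X\setminus L^*)\le\sum_{x\in L^*}\big(h(X)-h(X-x)\big).$$

Thus $\mu(L^*)\ge1$. Since $1+\epsilon\mu_x\ge(1+\epsilon)^{\mu_x}$, the update multiplies $\prod_{x\in L^*}\omega_x$ by at least $1+\epsilon$. After $I$ updates,

$$\frac Ik\Big(\epsilon-\frac{\epsilon^2}2\Big)\le\max_x\ln\omega_x\le\ln n+\frac Ik(\epsilon-\epsilon^2),$$

so $I\le2k\epsilon^{-2}\ln n$. If more updates occur, we may report that no such $L^*$ exists.

Each $\omega_x$ is a product of polynomially many rationals of polynomial length, so the running time is polynomial. $\square$

*Proof of Theorem 1.1.* Scale the weights to integers, and combine Lemma 3.2 with Theorem 5.6. $\square$

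## 6. Hardness of Smaller Slack

We first show that label selection can simulate any directed network, using a standard identity between directed and undirected cuts.

**Lemma 6.1.** *Given a network $(V,u,d)$, let $d'(v)=2d(v)-u(v,V)+u(V,v)$, and let $\tau>\max_v|d'(v)|$ be an integer. Add a vertex $o$, and define a graph on $V'=V+o$ by*

$$\boldsymbol w(a,b)=u(a,b)+u(b,a),\qquad\boldsymbol w(v,o)=\tau-d'(v)\qquad(a,b,v\in V).$$

*Then $L\subseteq V$ is feasible if and only if $\Psi(L+o)\ge\tau$.*

*Proof.* For $C\subseteq V$ we have $d'(C)=2d(C)-\partial_u(C)+u(V\setminus C,C)$. Therefore

$$\tau|C|-\boldsymbol w(C,V'\setminus C)=d'(C)-\partial_u(C)-u(V\setminus C,C)=2g(C).\qquad\square$$

**Label cover.** An instance consists of a bipartite multigraph with sides $\mathcal A$ and $\mathcal B$, a probability distribution $\nu$ on its edges, an alphabet $\Sigma=\{1,\dots,|\Sigma|\}$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge. An assignment of symbols to vertices satisfies $e=(a,b)$ if $\pi_e$ sends the symbol of $a$ to that of $b$. The *value* is the largest $\nu$-measure of edges that can be satisfied at once.

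We discard edges of measure zero and isolated vertices, and write $\nu(a)$ for the measure of the edges at $a$. The size $M$ of the instance bounds the numbers of vertices, edges and symbols.

**Theorem 6.2** (Dinur & Steurer, 2014, Corollary 1.4)**.** *For every constant $c>0$, it is NP-hard to distinguish instances of value $1$ from instances of value at most $(\log M)^{-c}$.*

We also need the anti-universal families of Naor et al. (1995). Appendix C proves the version stated here.

**Lemma 6.3.** *Fix $t\ge2$ and let $|\Sigma|\le M$. For every $\ell\ge 2$ there is a family $\mathcal F$ of maps $\Sigma\to[t]$ with*

$$|\mathcal F|\le2M\cdot\exp\big(\ell/(t-1)+O(\sqrt\ell\log\ell)\big)$$

*and the following property. For every $\Lambda\subseteq\Sigma$ with $|\Lambda|\le\ell$ and every $\psi:\Lambda\to[t]$, some $f\in\mathcal F$ differs from $\psi$ at every point of $\Lambda$. The family can be built in time polynomial in the displayed bound.*

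*Proof of Theorem 1.2.* We may assume $\delta<1$, and it suffices to prove the theorem with $2\delta$ in place of $\delta$. Fix an integer $t\ge2/\delta$ such that

$$\frac{(t+1)^2}{t(t-1)}\Big(1-\frac\delta2\Big)\le1-\frac\delta4.\tag{5}$$

Take an instance from Theorem 6.2 with $c=3$ and $M$ sufficiently large. For a constant $K$ chosen below, let

$$s=(2-\delta)K\ln M,\qquad\ell=\Big\lceil\frac{(t+1)^2s}{2t}\Big\rceil.$$

Let $\mathcal F$ be given by Lemma 6.3, and put $F=|\mathcal F|$.

*Construction.* Each $a\in\mathcal A$ owns $\lceil t|\mathcal A|\nu(a)\rceil$ *slots*. The total number $k_0$ of slots satisfies $t\le k_0\le(t+1)|\mathcal A|$. For every slot $p$ and symbol $\sigma$, the network has a *token* vertex $(p,\sigma)$ with supply zero and no outgoing arcs.

A *test* is a tuple $(e_1,p_1,\dots,e_t,p_t)$. Here the edges $e_i$ have a common endpoint in $\mathcal B$, and $p_i$ is a slot of the other endpoint of $e_i$. Repetitions are allowed. A *split* is a partition of $\Sigma$ into a prefix $\Sigma_0$ and a suffix $\Sigma_1$.

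For every test and every split, we create $\lfloor sk_0\rfloor+1$ copies of the following gadget.

- (Vertices). There is a vertex $(j,f)$ with supply $F$ for every $j\in\{0,1\}$ and $f\in\mathcal F$.
- (Crossing arcs). The vertex $(j,f)$ has an arc of capacity $1$ to every vertex $(1-j,f')$.
- (Token arcs). The vertex $(j,f)$ has an arc of capacity $2F$ to the token $(p_i,\sigma)$ whenever $\beta=\pi_{e_i}(\sigma)$ is defined, $\beta\in\Sigma_j$ and $f(\beta)=i$.

Suppose a set $C$ meets the two sides of a gadget in $C_0$ and $C_1$. The contribution of that gadget to $g(C)$ is then

$$2|C_0||C_1|-2F\cdot\#\{\text{arcs from }C_0\cup C_1\text{ to tokens outside }C\}.\tag{6}$$

We apply Lemma 6.1 with the smallest permitted $\tau$, and set $k=k_0+1$. Let $n$ be the number of vertices of the resulting graph. Its weights are $O(n^2)$.

*Size.* By (5), $\ell/(t-1)\le(1-\delta/4)K\ln M+1$. There are at most $(Mk_0)^t$ tests. Hence $n\le M^{c_t+(1-\delta/4)K+o(1)}$, where $c_t$ depends only on $t$. Choosing $K>4c_t/\delta$ gives $n\le M^K$ for large $M$. The reduction is thus polynomial, and $s\ge(2-\delta)\ln n$.

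*Completeness.* Suppose some assignment satisfies all edges. In each slot, select the token that carries the symbol of its owner. Consider any gadget. Let $\beta$ be the symbol of the common endpoint of its test, and let $\beta\in\Sigma_j$. Each vertex $(j,f)$ has an arc to the selected token of slot $p_{f(\beta)}$.

If $C$ avoids the selected tokens, (6) is therefore at most $2|C_0||C_1|-2F|C_j|\le0$. The $k_0$ selected tokens form a feasible set, and $\mathrm{OPT}_k\ge\tau$.

*Soundness.* Suppose the value is at most $(\log M)^{-3}$. Let $L$ be any set of at most $sk_0$ network vertices. We show that $L$ is infeasible.

The *list* of a slot $p$ is $L_p=\{\sigma:(p,\sigma)\in L\}$. Draw a random test as follows. Choose $b\in\mathcal B$ from the marginal of $\nu$. Independently for each $i$, choose $e_i$ from $\nu$ conditioned on $b$, and choose $p_i$ uniformly among the slots of its endpoint in $\mathcal A$.

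Any fixed slot equals $p_i$ with probability at most $1/(t|\mathcal A|)$. Hence

$$\mathbb E\sum_i|L_{p_i}|\le|L|/|\mathcal A|\le(t+1)s.$$

Call the test *light* if $\sum_i|L_{p_i}|\le2\ell$. By Markov's inequality, this has probability at least $1/(t+1)$.

Positions $i\ne i'$ *collide* if $\pi_{e_i}(L_{p_i})$ and $\pi_{e_{i'}}(L_{p_{i'}})$ intersect. To bound collisions, consider the following random assignment, with independent choices at different vertices.

- Each $a\in\mathcal A$ picks one of its slots uniformly, and takes a uniform symbol from its list.
- Each $b\in\mathcal B$ picks an edge $e$ and a slot as in one position of a random test. It then picks a uniform symbol $\sigma$ from the list and takes $\pi_e(\sigma)$.

Undefined choices are made arbitrarily. For any fixed $i\ne i'$, the expected satisfied measure is at least $(2\ell)^{-2}\Pr[\text{the test is light and }i,i'\text{ collide}]$. Hence a test is light and has a collision with probability at most

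$$t^2(2\ell)^2(\log M)^{-3}=O(1/\log M)<1/(t+1).$$

We can therefore fix a light test without collisions. The set $\Lambda=\bigcup_i\pi_{e_i}(L_{p_i})$ has at most $2\ell$ elements, and each $\beta\in\Lambda$ arises from a unique position $\psi(\beta)$. Choose a split with at most $\ell$ elements of $\Lambda$ on each side. For $j=0,1$, choose $f_j\in\mathcal F$ that differs from $\psi$ everywhere on $\Lambda\cap\Sigma_j$.

Some copy of the gadget for this test and split contains no vertex of $L$. In that copy, $(j,f_j)$ has no arc to a token in $L$, since such an arc would give $f_j(\beta)=\psi(\beta)$ for some $\beta\in\Lambda\cap\Sigma_j$. Let $C$ consist of $(0,f_0)$, $(1,f_1)$ and all tokens they point to. Then $C\cap L=\emptyset$, and $g(C)=2$ by (6). So $L$ is infeasible.

By Lemma 6.1 and the monotonicity of $\Psi$, every label set of size at most $sk_0$ has $\Psi<\tau$. Finally, $k_0\ge2/\delta$ gives $sk_0\ge(2-2\delta)k\ln n$. $\square$

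*Remark* 6.4. The term $2\ln(n/k)$ remains optimal for budgets $k\ge n^\zeta$, for any fixed $\zeta\in(0,1)$. Suppose the network above has $n_0$ vertices, and take $J=\lceil(2n_0)^{\zeta/(1-\zeta)}\rceil$ disjoint copies of it before applying Lemma 6.1. This multiplies the minimum size of a feasible set by $J$. The new parameters satisfy $k=Jk_0+1\ge n^\zeta$ and $n/k\le n_0$.

## 7. Generalizing to Importances and Labeling Costs

Cohen-Addad et al. (2025) also allow an importance $f(v)$ for each vertex, which limits the influence of outliers. Our method handles importances of any magnitude. It also allows the price of a label to depend on the vertex.

**Definition 7.1** (Importance Objective)**.** For $f:V\to\mathbb Z_{>0}$, let

$$\Psi^f(L)\stackrel{\text{def}}{=}\min_{\emptyset\ne C\subseteq V\setminus L}\frac{\boldsymbol w(C,V\setminus C)}{f(C)}.$$

**Theorem 7.2.** *Given a weighted graph with $n\ge 3$, importances $f$, costs $c:V\to\mathbb Q_{\ge0}$ and a budget $b>0$, one can compute in deterministic polynomial time a set $L$ with*

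- $c(L)\le(2\ln n+O(\ln\ln n))\cdot b$ *and*
- $\Psi^f(L)\ge\max_{c(L^*)\le b}\Psi^f(L^*)$.

Importances only change the supplies. For costs, the greedy step maximizes the decrease of $\Phi$ per unit cost, and it continues until $\Phi<1$. The proof is in Appendix B.

## 8. Conclusion

Unless P = NP, the best slack achievable in polynomial time for label selection on weighted graphs is $(2\pm o(1))\ln n$. This holds whether the weights are polynomially bounded or arbitrary.

Our reduction relies on heavy edges, so the optimal constant for unweighted graphs remains open. Our algorithm also recomputes many flows from scratch, and we have not evaluated it experimentally. It would be useful to reach the same slack at the speed of the plain greedy algorithm.

## A. Plain Greedy Depends on the Weights

At a fixed threshold, the rule of Cohen-Addad et al. (2025) adds the vertex that most reduces the unrouted flow. We adapt the textbook bad example for greedy set cover.

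Take vertices $a,b$ and $a_i,b_i,c_i$ for $i\in[m]$. The vertex $a_i$ has supply $2^i$ and arcs of capacity $2^i$ to $a$ and $c_i$. The vertex $b_i$ has the same supply and the same arcs to $b$ and $c_i$. All other supplies are zero. Then $h(V\setminus L)$ is the total supply of the vertices that neither lie in $L$ nor have an arc to $L$.

Apply Lemma 6.1 with a sufficiently large $\tau$, so that $n=3m+3$. The set $\{o,a,b\}$ attains the threshold $\tau$. Greedy first picks $o$, whose gain is $n\tau-O(2^m)$, while every other gain is at most $2\tau+O(2^m)$.

From then on, gains in the graph are twice the gains in the network. After $c_m,\dots,c_{i+1}$ have been picked, $c_i$ gains $2^{i+1}$ in the network, and every other vertex gains at most $2^{i+1}-2$. Greedy thus picks every $c_i$, and uses $m+1=n/3$ labels.

## B. Proof of Theorem 7.2

Scale the weights to integers and the costs so that $b=1$. Let $Q=\{x:c(x)\le1\}$. If $c(V)\le1$, return $V$, and if $Q=\emptyset$, return $\emptyset$.

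Otherwise, run the bisection of Lemma 3.2 with $u=f(V)^2\boldsymbol w$ and $d=jf$, for $0\le j\le f(V)^2\boldsymbol w(E)+1$. This is valid because distinct finite values of $\Psi^f$ differ by at least $f(V)^{-2}$. It remains to solve the threshold problem with costs, where again we assume $h(V)\ge1$.

Let $\epsilon=1/(8\lceil\log_2(2n)\rceil)$, $\xi=\epsilon/n$ and $\gamma_x=\max\{c(x),\xi\}$. Every set $L^*$ of cost at most $1$ lies in $Q$ and has $\gamma(L^*)\le1+\epsilon$. We keep weights $\omega$ on $Q$, initially $1$, and set

$$y_x=\frac{(1+\epsilon)\,\omega_x}{\gamma_x\,\omega(Q)}\quad\text{for }x\in Q,\qquad y_x=0\quad\text{otherwise}.$$

Thus $\sum_x\gamma_xy_x=1+\epsilon$.

**Rounding.** We change Step 3 of Algorithm 1 in two ways. It runs while $\Phi(R)\ge1$, and it adds the $x\in Q$ that maximizes $(\Phi(R)-\Phi(R+x))/\gamma_x$. Claims 5.1 to 5.4 did not use $y(V)=k$, so they still apply.

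By Claim 5.3, adding $x$ multiplies $\Phi$ by at most $\exp(-\rho\gamma_x/(1+\epsilon))$. Each addition selects a new vertex, so at most $n$ additions occur between restarts. On termination $B(R)=\emptyset$, and hence $R$ is feasible. Before the last addition we had $\Phi\ge1$, so Claim 5.2 gives

$$c(R)\le1+\frac{1+\epsilon}\rho\ln\frac{73n}{\epsilon^2}=2\ln n+O(\ln\ln n).$$

**Updates.** For a violated set, define $\mu$ as in Theorem 5.6 and multiply each $\omega_x$ by $1+\epsilon\xi\mu_x/\gamma_x$. Then $\ln\omega(Q)$ grows by at most $\xi(\epsilon-\epsilon^2)/(1+\epsilon)$.

Suppose $L^*$ is feasible and has cost at most $1$. Since $\xi\mu_x/\gamma_x\le1$ and $\mu(L^*)\ge1$, the sum $\sum_{x\in L^*}\gamma_x\ln\omega_x$ grows by at least $\xi\ln(1+\epsilon)$. After $I$ updates,

$$\frac{I\xi(\epsilon-\epsilon^2/2)}{1+\epsilon}\le\max_x\ln\omega_x\le\ln n+\frac{I\xi(\epsilon-\epsilon^2)}{1+\epsilon}.$$

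Hence $I\le4n\epsilon^{-3}\ln n$. If more updates occur, we report that no such $L^*$ exists. $\square$

## C. Proof of Lemma 6.3

We follow the splitting method of Naor et al. (1995). Say that a map *avoids* a partial map if they differ on the whole domain of the latter. Let $H=\ell^2$, $m=\lceil\sqrt\ell\rceil$ and $\Omega=\{0,\dots,H-1\}$.

**Small domains.** There are at most $T=(Ht+1)^m$ partial maps $\Omega\to[t]$ whose domain has size at most $m$. A uniformly random map avoids each of them with probability at least $(1-1/t)^m$. By conditional expectations, we can find a map that avoids this fraction of any given collection. Repeating this gives a family $\mathcal F_0$ of size at most $(t/(t-1))^m(1+\ln T)$ that contains an avoiding map for each of them.

**Hashing.** Take a prime $P\in(M,2M]$. As in Fredman et al. (1984), consider the maps $\beta\mapsto(a\beta\bmod P)\bmod H$ for $1\le a<P$. Two distinct symbols $\beta,\beta'$ collide only if $a(\beta-\beta')\equiv\pm jH\pmod P$ for some $1\le j\le(P-1)/H$. This happens for at most a $2/H$ fraction of the values of $a$. Since $\binom\ell2\cdot2/H<1$, some hash map is injective on $\Lambda$.

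**Combining.** A member of $\mathcal F$ is specified by a hash map, a partition of $\Omega$ into $m$ possibly empty intervals, and one member of $\mathcal F_0$ for each interval. It hashes its argument and then applies the map of the interval that was hit.

Given $\Lambda$ and $\psi$, choose a hash map that is injective on $\Lambda$. Choose the intervals so that each contains at most $m$ points of the image. On each interval, choose a member of $\mathcal F_0$ that avoids the partial map induced by $\psi$. The resulting member of $\mathcal F$ avoids $\psi$. Finally,

$$|\mathcal F|\le2M(H+1)^m|\mathcal F_0|^m\le2M\exp\big(\ell/(t-1)+O(\sqrt\ell\log\ell)\big),$$

and all steps take time polynomial in this bound. $\square$
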